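\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Packet Length Can Decide the Stability of a FIFO Network in Network Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a FIFO system with leaky-bucket traffic and rate-latency service, Jiang recently showed that knowing the packet length $l$ lowers the classical delay bound by $l/R$, where $R$ is the service rate. We ask how much this knowledge can be worth in a network whose nodes are constrained only by such service curves, and find a sharp threshold. Suppose each flow has a fixed packet length smaller than its burst. If the product of rate and latency at every node exceeds one packet per flow, the best bound that ignores packet lengths improves by at most an explicit factor, in any topology. If the product need only reach a fraction $\theta<1$ of that amount, the improvement can be infinite. We construct networks with cyclic dependencies and arbitrarily low utilization in which all delays are bounded, but become unbounded when the packets of some flows are halved and every curve is left unchanged. The construction uses auxiliary flows with very short packets. It also shows that, for fixed packet lengths, stability is not determined by rates and routes.
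\end{abstract}

\section{Introduction}

The classical delay bound of network calculus uses an arrival curve and a service curve, and ignores how the traffic is divided into packets \cite{Chang00,NetCal}. Packet lengths give better bounds when the transmission rate is known \cite{Ehsan19,Ehsan23}. Jiang \cite{Jiang26} showed that they help without it. With arrival curve $\rho t+\sigma$, service curve $R(t-T)^+$ and $\rho\le R$, a packet of length $l$ spends at most
\begin{equation}\label{eq-jiang}
\frac{\sigma}{R}+T-\frac{l}{R}
\end{equation}
in a FIFO system. Thus longer packets have smaller bounds.

For networks, the exact analysis of the feed-forward FIFO case \cite{BS15} treats traffic as a fluid. So do the methods of \cite{Bouillard18,Bouillard22} for cyclic dependencies, whose stability conditions involve only rates and routes. Such conditions are needed because FIFO can be unstable at arbitrarily low utilization \cite{Andrews09}. From (\ref{eq-jiang}) one would expect packet lengths to make finite bounds somewhat smaller and to leave stability alone. In this work we ask whether that is true. Can the length of the packets make the difference between bounded and unbounded delay?

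For leaky-bucket flows and FIFO nodes constrained only by rate-latency service curves, the answer depends on how the product $RT$ at a node compares with the sum of the packet lengths of its flows. If $RT$ is larger at every node and every burst exceeds one packet, then packet lengths are worth at most a factor that does not depend on the topology (Theorem \ref{th-1}). Below this threshold there are networks, with cyclic dependencies and some very short packets, that have a critical packet length for their other flows. They are unstable up to that length and stable from slightly above it (Theorem \ref{th-2}). This happens arbitrarily close to the threshold, and even if every node has at least the latency of a store-and-forward link (Corollary \ref{c-1}). In these networks, every bound on virtual delay that is derived from the curves alone is infinite, while the packet delay is bounded.

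The closest earlier results concern other models. Bramson \cite{Bramson99} gave a stable stochastic network with an unstable fluid model. Dai, Hasenbein and Vande Vate \cite{DHV04} gave a re-entrant priority network whose stability depends on the interarrival and service distributions. In adversarial queueing, packet lengths affect the stability of policies that schedule by length \cite{Blesa09}. For FIFO, sufficient conditions for stability at the packet level appear in \cite{Chlamtac98,Rizzo08}. To our knowledge, it was not known that packet lengths alone can change the stability of a FIFO network with given leaky-bucket and rate-latency curves.

Section \ref{sec-2} gives the model, and Section \ref{sec-3} treats latencies above the threshold. Section \ref{sec-4} builds a FIFO subnetwork that takes the minimum of two delays. Section \ref{sec-5} uses it to obtain a critical packet length. Section \ref{sec-6} gives a numerical case study and Section \ref{sec-7} concludes.

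\section{System Model and Worst-Case Delay}\label{sec-2}

\subsection{The Network}
A network has finitely many nodes and flows. Flow $i$ follows a fixed route that visits no node twice, and we write $i\in j$ if it visits node $j$. The \emph{volume} $|\mathcal S|$ of a set $\mathcal S$ of packets is their total length. In any closed interval of length $t$, flow $i$ generates a volume of at most $\rho_it+\sigma_i$.

Node $j$ is lossless and FIFO, and provides a rate-latency service curve to its aggregate input:
$$
A^*(t)\ge\inf_{0\le s\le t}\{A(s)+R_j(t-s-T_j)^+\}.
$$
As in \cite{Jiang26}, $A(t)$ and $A^*(t)$ are the volumes of the packets whose last bit has arrived and departed, respectively, before $t$. The utilization of the node is $\sum_{i\in j}\rho_i/R_j$. There is no propagation delay. Nothing else is assumed, so a node may also forward a packet at once.

A \emph{run} is a behavior that starts empty, has finitely many packets and meets these constraints. At each node the packets are numbered in queue order, so that their arrival times $a(n)$ and departure times $d(n)$ are non-decreasing. The packets of a flow have the same order at all nodes. The \emph{age} of a packet is the time since it was generated.

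\subsection{Worst-Case Delay and Stability}
Let $\Delta_f$ be the supremum of the end-to-end packet delays of flow $f$ over all runs. It is the best bound that ignores packet lengths. By \cite[Theorem 1]{Jiang26}, every bound on the virtual delay of $f$ that is derived from the curves alone is at least $\Delta_f$. Given lengths $\mathbf l=(l_i)$, let $\Delta_f^{\mathbf l}$ be the supremum over the runs in which all packets of each flow $i$ have length $l_i$.

Under a given restriction on packet lengths, the network is \emph{stable} if one constant bounds the delays in all runs that obey the restriction. Otherwise it is \emph{unstable}.

\subsection{The Service Curve at the Packet Level}
Let $L(m,n)$ be the volume of packets $m,\dots,n-1$ at a node, with $L(n,n)=0$. The following form of the service guarantee is standard \cite[Sec.~6.3]{Chang00} and underlies (\ref{eq-jiang}). We include a proof because both directions are needed.

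\begin{lemma}\label{l-1}
A FIFO node provides $R(t-T)^+$ if and only if for every packet $n$ there is $m\le n$ with
\begin{equation}\label{eq-win}
d(n)\le a(m)+T+L(m,n)/R.
\end{equation}
\end{lemma}

\begin{proof}
Suppose the curve is provided and let $t=d(n)$. Since $A$ is non-decreasing and left-continuous, the infimum is attained at some $s$. So $A(s)+R(t-s-T)^+\le A^*(t)\le L(1,n)$. The first packet $m$ with $a(m)\ge s$ then has $m\le n$ and $A(s)=L(1,m)$, which gives (\ref{eq-win}).

Conversely, fix $t$. If $A^*(t)=A(t)$, take $s=t$. Otherwise let $n$ be the first packet with $d(n)\ge t$ and take $s=a(m)<t$. Then $A(s)+R(t-s-T)^+\le L(1,m)+L(m,n)=A^*(t)$.
\end{proof}

In a given run, fix one such $m$ for each packet at each node. We call packets $m,\dots,n-1$ the \emph{window} of $n$, and $a(m)$ its \emph{start}. Three properties will be used.
\begin{enumerate}
\item[(P1)] If each packet in a set from flow $i$ has age in $[0,a]$ at some time in $[s,t]$, the set has volume at most $\sigma_i+\rho_i(t-s+a)$.
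\item[(P2)] If a volume $v\ge0$ arrives at a node at time $t$, packets that arrive from then on and queue behind it may be held until $t+T+v/R$.
\item[(P3)] \emph{Cutting} a run at $t$ gives a run. This means deleting the packets generated after $t$ and replacing every time $x$ by $\min\{x,t\}$.
\end{enumerate}
For (P3), a packet with $a(n)<t$ keeps its window, and any other packet satisfies (\ref{eq-win}) with $m=n$.

\section{Relationship between the Worst-Case Delays above the Threshold}\label{sec-3}

Theorem \ref{th-1} limits what any analysis can gain from packet lengths. It rests on the familiar fact that packetization changes a volume by at most one packet per flow \cite{Chang00,NetCal}.

\begin{theorem}\label{th-1}
Suppose $\sigma_i>l_i$ for every flow $i$ and $R_jT_j>\sum_{i\in j}l_i$ for every node $j$. Let
$$
\lambda=1-\max\Big\{\max_i\frac{l_i}{\sigma_i},\ \max_j\frac{\sum_{i\in j}l_i}{R_jT_j}\Big\}>0.
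$$
Then $\lambda\Delta_f\le\Delta_f^{\mathbf l}\le\Delta_f$ for every flow $f$. In particular, the network is stable with lengths $\mathbf l$ if and only if it is stable with unrestricted lengths.
\end{theorem}

\begin{proof}
The upper bound holds by definition. For the lower bound, take any run in which a packet $p$ of $f$ has delay $D$. Multiply all times and lengths by $\lambda$. This gives a run for bursts $\lambda\sigma_i$, latencies $\lambda T_j$ and the same rates.

Lay the packets of each flow $i$ end to end as half-open intervals of a line, and mark the line at spacing $l_i$. For flow $f$, put one of the marks in $p$. Replace every packet by one packet of length $l_i$ per mark that it contains, keeping its times and its place in each queue. This changes the volume of any set of consecutive packets of flow $i$ by at most $l_i$.

The arrival curves hold because $\lambda\sigma_i+l_i\le\sigma_i$. Consider a new packet that replaces packet $n$ at node $j$. The packets that replace the window of $n$ are ahead of it and arrive no earlier than $a(m)$. Their volume $L'$ is at least $L(m,n)-\sum_{i\in j}l_i$. Hence
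$$
d(n)\le a(m)+\lambda T_j+\frac{L'+\sum_{i\in j}l_i}{R_j}\le a(m)+T_j+\frac{L'}{R_j}.
$$
By Lemma \ref{l-1} we have a run with lengths $\mathbf l$, in which a packet of $f$ has delay $\lambda D$.
\end{proof}

\section{Taking a Minimum with FIFO Nodes}\label{sec-4}

A burst can be spread over $k$ separate instants only if it has at least $k$ packets. To exploit this, we need a network that responds to the smallest of several disturbances. This section provides its parts.

\subsection{Gates}
An \emph{auxiliary flow} has arrival curve $t+\epsilon$ and packets of a fixed length $\epsilon'\le\epsilon$. Its first node is its \emph{home}. Its \emph{signal} $h_F(t)$, where $F$ names the flow, is the largest age of its packets that are at home at time $t$. Here and below, the instants of arrival and departure are included, and the maximum of the empty set is $0$.

A \emph{gate} of gain $G\ge4$ consists of $K$ pairs of nodes $(U_i,V_i)$. Each node has rate $1/r$ and latency $r\epsilon$, where $(1+r)^K=G$. The gate is used only by two auxiliary flows, its \emph{inputs}, which come directly from their homes and cross each pair in opposite orders:
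\begin{align*}
Y&:\ U_1,V_1,U_2,V_2,\dots,U_K,V_K,\\
Z&:\ V_1,U_1,V_2,U_2,\dots,V_K,U_K.
\end{align*}
Let $H(t)$ be the largest age of an input packet that is at home or in the gate at time $t$. Two bursts can delay each other at every pair, whereas one burst cannot do this to itself. Lemma \ref{l-2} makes the second statement precise.

\begin{lemma}\label{l-2}
Let $G\ge4$ and $M>0$. For every large enough $K$ there is $W>0$ with the following property. If $\epsilon\le rM$, then in every run with $h_Y,h_Z\le M$ at all times,
$$
H(t)\le G\min_{F\in\{Y,Z\}}\ \sup_{[t-W,t]}h_F+2M\qquad\text{for all }t.
$$
\end{lemma}

\begin{proof}
Scale times and lengths so that $M=1$. All constants, including those in $O(\cdot)$, depend only on $G$. We take $r\le1/16$ and note that $K=O(1/r)$. Entering the gate will also be called leaving pair $0$.

First, we obtain crude bounds. Let $m_i$ be the maximum of $1$ and the ages of all packets on leaving pair $i$, so $m_0=1$. Suppose a packet leaves a node of pair $i$ at time $d$ and its window starts at $s$. By (P1),
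$$
d-s\le r\epsilon+2r(\epsilon+m_i+d-s),
$$
so $d-s\le3rm_i$. Hence $m_i\le m_{i-1}+6rm_i$ and $m_K\le(1-6r)^{-K}=O(1)$. All ages in the gate are therefore $O(1)$, and always $d-s\le cr$ for a constant $c$.

Second, consider one pair. For packets $p'\le p$ of one flow, let $[p',p)$ be the packets of that flow from $p'$ up to but excluding $p$. Suppose $p$ leaves pair $j$ at time $x$. We claim that some $p'\le p$ enters the pair at a time $x'\in[x-2cr,x]$ with
\begin{equation}\label{eq-pair}
x-x'\le2r\epsilon+r|[p',p)|+r|\mathcal S|,
\end{equation}
where $\mathcal S$ is a set of packets of the other flow that enter the pair during $[x-3cr,x]$.

By symmetry let $p$ belong to $Y$. Let $v$ be the first $Y$-packet in the window of $p$ at $V_j$, or $p$ if there is none. Let $w$ be the first $Y$-packet in the window of $v$ at $U_j$, or $v$ if there is none. The window at $V_j$ starts no later than $v$ leaves $U_j$. If the two windows share no $Z$-packet, adding their inequalities (\ref{eq-win}) gives (\ref{eq-pair}), with $p'=w$ and $\mathcal S$ the $Z$-packets of both windows. If they share one, that packet reaches $V_j$ and then reaches $U_j$ ahead of $v$. So the window at $V_j$ starts no later than $v$ enters the pair, and this window alone gives (\ref{eq-pair}) with $p'=v$. The time ranges follow from $d-s\le cr$.

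Now let $p$ leave pair $i$ at time $x_i$, and apply (\ref{eq-pair}) backwards through the pairs. This gives packets $p=p_i\ge\dots\ge p_0$, the times $x_j$ at which $p_j$ leaves pair $j$, and sets $\mathcal S_j$. We call this the \emph{trace} of $p$. Packet $p$ itself leaves pair $j$ no earlier than $x_j$. Since $x_i-x_0=O(1)$, both $[p_0,p_i)$ and $\bigcup_j\mathcal S_j$ have volume $O(1)$ by (P1). Hence
\begin{equation}\label{eq-trace}
x_j-x_{j-1}\le r|\mathcal S_j|+e_j,\quad e_j\ge0,\quad\textstyle\sum_je_j=O(r).
\end{equation}

Third, put $W=3crK$ and cut the run at $t$. By symmetry it suffices to show that the packets leaving the gate at $t$ have age at most $Gz+2$, where $z=\sup_{[t-W,t]}h_Z$. Put
$$
t_j=t-W+3crj,\qquad B_j=(z+c'\sqrt r)(1+r)^j,
$$
with $c'$ chosen below. The constants in $O(\cdot)$ do not depend on $c'$ until it is chosen. We prove by induction on $i$ that
\begin{quote}
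$(*)$ a $Z$-packet that leaves pair $i$ at or after time $t_i$ has age at most $B_i$ when it does so.
\end{quote}
For $i=0$ this follows from the definition of $z$. Assume it for all indices below $i$. Note that in any trace, $x_{j'}\ge t_{j'}$ implies $x_j\ge t_j$ for $j\le j'$. In that case the packets of $\mathcal S_j$ leave pair $j-1$ at or after $t_{j-1}$.

Let $y$ be a $Y$-packet that leaves a pair $j'\le i$ at or after $t_{j'}$. In its trace, the induction hypothesis and (P1) give $|\mathcal S_j|\le B_{j-1}+O(r)$. Since $rB_{j-1}=B_j-B_{j-1}$, it follows from (\ref{eq-trace}) that for $j<j'$, the time between $y$ leaving pair $j$ and leaving pair $j'$ is at most
\begin{equation}\label{eq-speed}
B_{j'}-B_j+O(r).
\end{equation}

Next, take the trace of a $Z$-packet $p$ with $x_i\ge t_i$. A $Y$-packet in $\mathcal S_{j+1}$ leaves pair $j$ at or after $t_j$ and within $3cr$ of $x_j$. So if $j<j'<i$ and $\mathcal S_{j+1}$ meets $\mathcal S_{j'+1}$, then (\ref{eq-speed}) also bounds $x_{j'}-x_j$. Let $J=\lceil\sqrt K\rceil$ and walk from $0$ to $i$ as follows. From $j$, \emph{jump} to some $j'$ with $j+J\le j'<i$ such that $\mathcal S_{j+1}$ meets $\mathcal S_{j'+1}$. If there is none, \emph{step} to $j+1$.

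There are at most $\sqrt K$ jumps, so they contribute at most $B_i-B_0+O(r\sqrt K)$ to $x_i-x_0$. If the walk steps from $j$, a packet of $\mathcal S_{j+1}$ lies in no $\mathcal S_{j'+1}$ with $j'\ge j+J$. Each $Y$-packet is thus counted in at most $J$ steps, and by (\ref{eq-trace}) the steps contribute $O(rJ)$. Therefore
$$
x_i-x_0\le B_i-B_0+O(\sqrt r).
$$
Packet $p$ enters the gate no earlier than $x_0\ge t_0$, with age at most $z$. Its age at $x_i$ is thus at most $B_i-c'\sqrt r+O(\sqrt r)$. A large enough constant $c'$ proves $(*)$.

Finally, $t_K=t$ and $B_K=Gz+O(\sqrt r)$. By $(*)$ and (\ref{eq-speed}), a packet of either flow that leaves at $t$ has age at most $1+Gz+O(\sqrt r)$. This is at most $Gz+2$ for large $K$.
\end{proof}

\subsection{Modules}
A \emph{module} is a gate of gain $G$ followed by a node $O$ of rate $G$ and latency $\epsilon/G$. Input $Y$ ends at $O$, and $Z$ ends on leaving the gate. The only other flow at $O$ is an auxiliary flow $F'$, the \emph{output}, whose home is $O$. The output signal is essentially bounded by the smaller input signal at an earlier time.

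\begin{lemma}\label{l-3}
Let $M,\delta,\tau>0$. For every large enough $G$, and then every large enough $K$, there is $W>\tau$ with the following property. For all small enough $\epsilon$, in every run with $h_Y,h_Z\le M$ at all times,
$$
h_{F'}(t)\le\delta+\min_{F\in\{Y,Z\}}\ \sup_{[t-W,t-\tau]}h_F\qquad\text{for all }t.
$$
\end{lemma}

\begin{proof}
Take $G\ge\max\{4,(3M+\tau)/\delta\}$, apply Lemma \ref{l-2} with constant $W'$, and let $3\epsilon\le M$. Suppose a packet of $F'$ generated at time $g$ is at $O$ at time $t$, and its window starts at $s\le g$. The $Y$-packets of this window were generated in $[s-H(s),g]$. So (\ref{eq-win}) gives
$$
G(t-s)\le3\epsilon+H(s)+2(g-s).
$$
This implies $G(t-g)\le H(s)+M$. Since $H(s)\le(G+2)M$, it also implies $t-s\le4M$. Ages grow at unit speed, so $H(s)\le H(s-\tau)+\tau$. Lemma \ref{l-2} at time $s-\tau$ now gives the claim with $W=W'+\tau+4M$.
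\end{proof}

The gain is attained when the inputs cooperate. An auxiliary flow has a \emph{pulse of size $x$ at time $t$} if it generates a packet every $\epsilon'$ starting at $t-x$, and its home holds these packets until $t$ and forwards later ones at once.

\begin{lemma}\label{l-4}
Suppose both inputs of an empty gate have a pulse of size $x$ at time $t$ and stop generating after time $t+(G-1)x$. Then the gate can release all their packets at that time, a volume of at least $Gx$ for each input. In a module, the output can then have a pulse of size $x$ at time $t+Gx$.
\end{lemma}

\begin{proof}
Let $t_i=t-x+(1+r)^ix$. By time $t_i$, each input has generated a volume of at least $(1+r)^ix$. At $t_{i-1}$, let all packets generated so far enter pair $i$ and cross their first node at once. Each flow then joins its second node behind the packets of the other flow. By (P2) it may be held there until $t_{i-1}+r(1+r)^{i-1}x=t_i$. Packets generated in $(t_{i-1},t_i]$ cross the earlier pairs at once and wait at their first node of pair $i$, which (P2) also allows. At $t_i$ the pair is emptied. The first claim follows from $t_K=t+(G-1)x$.

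In a module, let $Y$ cross $O$ at time $t_K$ and let the output start behind it. By (P2), $O$ may hold the output for time $x$.
\end{proof}

\section{A Critical Packet Length}\label{sec-5}

\subsection{The Main Result}
In Theorem \ref{th-2}, units are chosen so that all flows have rate $1$ and all bursts are at most $1$.

\begin{theorem}\label{th-2}
Let $k\ge2$ and $q\ge1$ be integers, let $b,\eta>0$ and let $0<u<1$. There is a network with utilization at most $u$ at every node and the following properties. It has $k(q-1)+1$ \emph{main flows} with a common burst $\sigma$. Its other flows have a fixed packet length smaller than $\eta$ and than their burst. Each node is of one of two kinds:
\begin{itemize}
\item it carries $q$ main flows and two others, and $RT=qb$;
\item its $RT$ exceeds the sum of the maximum packet lengths of its flows, and is at least $q$ times each of them.
\end{itemize}
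For every $\sigma\in(0,1]$, with
\begin{equation}\label{eq-crit}
l^*=b+\sigma/k,
\end{equation}
\begin{enumerate}
\item[(a)] the network is stable if all packets of the main flows have length at least $l^*+\eta$;
\item[(b)] every flow has infinite worst-case delay if the packets of the main flows have a common length $l\le\min\{l^*,\sigma\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build the network with all times and lengths multiplied by a large constant $C$, so the main flows have burst $C\sigma$. Dividing by $C$ at the end changes no rate.

\emph{The network.} Let $N=k(q-1)+1$. A \emph{label} is a pair $(\kappa,I)$, where $1\le\kappa\le k$ and $I$ is a set of $q$ main flows. Take a complete binary tree with $2^\nu$ leaves, and label the leaves so that each subtree of the root contains every label.
\begin{itemize}
\item A leaf labeled $(\kappa,I)$ is a module of type $\kappa$. Its two inputs share a home, the \emph{sensor} of the leaf, which has rate $qC$ and latency $b$. The flows in $I$ also cross it.
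\item An inner vertex other than the root is a module of type $0$. Its inputs are the outputs of its children.
\item The root is a gate whose inputs are the outputs of its children. Its input $Y$ then ends at a node $P$, which has rate $Q$ and latency $(NC+\epsilon)/Q$.
\end{itemize}
Each main flow starts at $P$ and then visits its sensors, in one fixed order of the leaves. We put $\epsilon'=\epsilon/(q+2)$. The sensors are nodes of the first kind and all others are of the second.

The parameters are chosen in the following order. Put
\begin{gather*}
M_0=2(b+k(b+\eta)+2),\quad M=M_0+1,\quad\Lambda=2^\nu M_0,\\
\delta=\frac{\min\{1,\eta\}}{8(\nu+1)},\qquad Q=\max\Big\{\frac{N+1}{u},\frac{16N}{\eta},\frac1b\Big\}.
\end{gather*}
For $\kappa=0,\dots,k$ in turn, take the module of type $\kappa$ from Lemma \ref{l-3} with parameters $M,\delta,\tau_\kappa$. Call its gain $G_\kappa$ and its constant $W_\kappa$, and require $G_\kappa\ge G_{\kappa-1}+2$ for $\kappa\ge1$. Here
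$$
\tau_0=\tau_1=1,\qquad\tau_{\kappa+1}=\nu W_0+W_\kappa+\Lambda+1\quad(\kappa\ge1).
$$
Put $E=G_k(1+1/b)$. None of these depends on $C$ or $\epsilon$. Next take $C\ge6$ large, and take the root gate from Lemma \ref{l-2} with gain $G^*=Q(kC+E)$. The gains, the numbers of pairs and $C$ are taken large enough for all utilizations to be at most $u$. Last, take $\epsilon\le\min\{\delta,b\}$ small enough for the lemmas.

\emph{Proof of (a).} Let $\Theta=kC(b+\eta/2)$. We use the time-stopping argument of \cite{Cruz91}. The largest delay of a main packet in a run cut at $t$ is continuous in $t$ and is zero at $t=0$. So if some run has a main delay of $\Theta$ or more, some run has largest main delay exactly $\Theta$. To exclude this, we assume that all main delays in a run are at most $\Theta$ and show that they are smaller.

By (P1), the volume of a main flow that arrives at or leaves a given node in an interval of length $x$ is at most
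\begin{equation}\label{eq-vol}
C\sigma+\Theta+x=kC(l^*+\eta/2)+x.
\end{equation}
If a packet leaves a sensor at $d$ and its window starts at $s$, then
$$
d-s\le b+k(l^*+\eta/2)+\frac{2\epsilon+(q+2)(d-s)}{qC},
$$
which gives $d-s\le M_0$. A main packet therefore spends at most $\Lambda$ in the sensors. Also, the leaf inputs have signals at most $M_0$. By Lemma \ref{l-3}, applied from the leaves upward, all signals are at most $M_0+\nu\delta\le M$.

An auxiliary packet whose window at a sensor contains no main packet waits there at most $b+2\epsilon/(qC)\le b+\delta$. Hence, if an input of a leaf labeled $(\kappa,I)$ has signal above $b+\delta$ at time $t'$, some packet of a flow in $I$ reached that sensor in $[t'-M_0,t']$. That packet left $P$ in $[t'-\Lambda,t']$.

Suppose an input of the root has signal above $b+(\nu+1)\delta$ at time $t$. For each label $(\kappa,I)$, apply Lemma \ref{l-3} to the $\nu$ modules on a path down to a leaf with that label. An input of the leaf has signal above $b+\delta$ at some time in $[t-\nu W_0-W_\kappa,\,t-\tau_\kappa]$. So a packet of some flow in $I$ left $P$ during
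$$
\mathcal J_\kappa=(t-\tau_{\kappa+1},\,t-\tau_\kappa].
$$
This holds for every $I$. For each $\kappa$, therefore, at most $q-1$ main flows have no packet leaving $P$ during $\mathcal J_\kappa$. Since $N>k(q-1)$, one flow has such a packet in each of these $k$ disjoint intervals. It sends a volume of at least $kC(l^*+\eta)$ within time $\tau_{k+1}$, which contradicts (\ref{eq-vol}) for large $C$.

The root inputs thus have signals at most $b+\eta/8$. By Lemma \ref{l-2}, auxiliary packets reach $P$ with age at most $G^*(b+\eta/8)+2M$. Since $Q\ge N+1$, (P1) and (\ref{eq-win}) bound the delay at $P$ by
$$
\frac{2NC+2\epsilon+G^*(b+\eta/8)+2M}{Q}.
$$
Every main delay is therefore at most
$$
kC(b+\eta/4)+E(b+\eta/8)+2+2M+\Lambda,
$$
which is less than $\Theta$ for large $C$.

It follows that main delays are below $\Theta$ in all runs, so the estimates above hold in all runs. Lemma \ref{l-2} then bounds the ages of the auxiliary packets on leaving their gates. Their delay at a final node $O$ or $P$ is bounded by (P1) and (\ref{eq-win}). This proves (a).

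\emph{Proof of (b).} Main packets now have length $Cl$. We construct rounds $j=0,1,2,\dots$, and in round $j$ we write $x=b+jl$. At its starting time $t$, the following holds. Node $P$ contains $kj$ packets of each main flow, queued with the flows in rotation, and may hold them until $t+G_kx$. The rest of the network is empty. This is true for $j=0$ and $t=0$.

At each time $t_\kappa=t+(G_k-G_\kappa)x$, for $\kappa=k,\dots,1$, node $P$ releases $j$ packets of each main flow. These cross their sensors at once. Behind them, the inputs of all leaves of type $\kappa$ start generating. By (P2), their sensors may hold them for time $b+qjCl/(qC)=x$, which gives pulses of size $x$ at $t_\kappa+x$. The times $t_\kappa$ are at least $2x$ apart, so no sensor is holding packets when main packets arrive.

By Lemma \ref{l-4}, all leaf outputs can have pulses of size $x$ at the same time $t+(G_k+1)x$. The inner modules are identical, so the pulses stay simultaneous up the tree. At some time $t'\ge t+G^*x$, the root releases a volume of at least $G^*x$ of its input $Y$. This volume crosses the empty node $P$ at once. By (P2), $P$ may hold later arrivals until $t'+(kC+E)x$.

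Each main flow now generates $k(j+1)$ packets, the $i$th at time $t'+C(il-\sigma)^+$. Because $l\le l^*$,
$$
k(j+1)l-\sigma\le k(b+jl)=kx.
$$
So all of them arrive by time $t'+kCx$, when the next round starts. They may be held for a further $Ex\ge G_k(x+l)$, since $x\ge b$ and $l\le1$. This is the starting condition of round $j+1$.

Within a round, all sources obey their arrival curves; for the main flows this uses $l\le\sigma$. Between its batches, a main flow is silent for at least $G^*b\ge C\sigma$, and an auxiliary flow for at least $kCb\ge\epsilon$. So every leaky bucket refills. In round $j$, every flow generates a packet that waits at least $x=b+jl$. Cutting after more and more rounds proves (b).
\end{proof}

\subsection{Consequences}
Corollary \ref{c-1} shows that the latency condition of Theorem \ref{th-1} cannot be weakened by any constant factor, and that its sum cannot be replaced by any fixed multiple of the maximum.

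\begin{corollary}\label{c-1}
Let $0<\theta<1$, $0<u<1$ and let $q\ge1$ be an integer. There are a network with utilization at most $u$ and lengths $l_i<\sigma_i$ such that
$$
R_jT_j\ge\theta\sum_{i\in j}l_i\quad\text{and}\quad R_jT_j\ge\theta q\max_{i\in j}l_i
$$
at every node, while $\Delta_f^{\mathbf l}<\infty=\Delta_f$ for every flow $f$. Halving the packet length of some flows makes the network unstable.
\end{corollary}

\begin{proof}
We may assume $\theta\ge1/2$. In Theorem \ref{th-2}, take $\sigma=1$, main packets of length $1/2$, and $b\in(\theta/2,1/2)$. Choose $k$ and $\eta$ with $b+1/k+\eta\le1/2$ and $\theta(1/2+2\eta)\le b$. The latency conditions follow, and (a) gives stability. Since $1/4<b<l^*$, (b) applies to main packets of length $1/4$.
\end{proof}

With $\theta=1/2$ and $q=2$, every node has $T\ge l^{max}/R$, where $l^{max}$ is its largest packet length. This is the latency in the service curve of a store-and-forward link.

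\vspace{6pt}
\noindent\textbf{Remark 1:} {\em The saving that is $l/R$ for one system can be infinite for a network.}
\vspace{6pt}

With unrestricted packet lengths, scaling a run shows that stability does not depend on the values of positive bursts and latencies. With fixed packet lengths it can.

\begin{corollary}\label{c-2}
For every $k\ge2$ there is a network with fixed packet lengths that is stable when the burst of one flow is $k-1$ packets and unstable when it is $k$ packets.
\end{corollary}

\begin{proof}
Take $q=1$, $b+\eta\le1/k^2$ and $l=1/k$. If $\sigma=(k-1)l$, then $l\ge l^*+\eta$. If $\sigma=kl$, then $l\le l^*$.
\end{proof}

\section{Case Study}\label{sec-6}

\subsection{The Case}
The time-sensitive networking Talker studied in \cite{Jiang26} has $R=100$ Mb/s and $T=243.36$ $\mu$s, so $RT=3042$ bytes. Consider any network of nodes with this service curve, and flows with frames of 1500 bytes and bursts larger than one frame. If each node carries at most two flows, then $RT>3000$ bytes and Theorem \ref{th-1} applies. The frame length then cannot establish stability where the curves alone do not imply it.

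With three such flows at a node, the condition fails. We can choose units in Theorem \ref{th-2} so that the sensors have exactly the service curve of the Talker. We can likewise give them the curve of a plain link, with $RT=1500$ bytes.

\subsection{Quantitative Comparison}
Table \ref{tb-1} evaluates (\ref{eq-crit}) for $\sigma=1500$ bytes, with $b=RT/q$. Taking $\eta=1$ byte in the first row gives a network that is stable if all main frames have at least 1390 bytes, and unstable if they have 1389 bytes. In the last row, replacing frames of 1500 bytes by frames of 750 bytes causes instability.

\begin{table}[ht]
\caption{Critical frame length for bursts of 1500 bytes}\label{tb-1}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Sensor curve & $q$ & $k$ & Main flows & $l^*$ (bytes)\\ \hline\hline
Talker & 3 & 4 & 9 & 1389\\ \hline
Talker & 6 & 2 & 11 & 1257\\ \hline
Link & 2 & 3 & 4 & 1250\\ \hline
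Link & 3 & 6 & 13 & 750\\ \hline
\end{tabular}
\end{table}

Only the sensors and the main frames have realistic parameters here. The networks are very large, and the proof needs auxiliary packets far shorter than an Ethernet frame. Stability holds for every implementation that provides the curves. The unstable runs use immediate forwarding, which a service curve allows and a finite line rate does not.

\vspace{6pt}
\noindent\textbf{Remark 2:} {\em An analysis that is exact for the curves alone can fail to certify a stable packet network.}

\section{Conclusion}\label{sec-7}
We studied the value of packet lengths in FIFO networks described by leaky-bucket and rate-latency curves. When every burst exceeds one packet and every product $RT$ exceeds one packet per flow, packet lengths improve the best delay bound by at most an explicit factor. When that requirement on $RT$ is weakened by any constant factor, they can decide whether a bound exists, and so can one additional packet of burst. We have not settled the case of equality at the threshold. It also remains open whether the effect occurs when all flows have the same packet length, or when line rates are finite.

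\end{document}
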